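# A short proof of the equations for the analytic center in continuous- and discrete-time passivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the description, by Bankmann, Mehrmann, Nesterov and Van Dooren, of the analytic center of the linear matrix inequality (LMI) of a strictly passive system. Existence, uniqueness and the defining matrix equations follow from one argument that covers continuous and discrete time together. It needs neither extremal Riccati solutions, nor self-concordant barriers, nor derivatives with respect to complex matrices. It is also shown that minimality can be weakened to controllability, and no further.

**Keywords:** analytic center, linear matrix inequality, passivity, controllability, Riccati operator

## 1 Introduction

We study linear systems in continuous or discrete time,

$$
\begin{aligned}\dot x&=Ax+Bu,\\ y&=Cx+Du,\end{aligned}
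\qquad\text{or}\qquad
\begin{aligned}x_{k+1}&=Ax_k+Bu_k,\\ y_k&=Cx_k+Du_k,\end{aligned}
$$

with complex coefficients, $n$ states, $m$ inputs and $m$ outputs. The pair $(A,B)$ is *controllable* if $[\,\lambda I-A\ \ B\,]$ has rank $n$ for every $\lambda\in\mathbb C$. Strict passivity is certified by the positive definite solutions of an LMI $W(X)\succ0$. The solution that maximizes $\det W(X)$ is the *analytic center*.

The main result of Bankmann, Mehrmann, Nesterov and Van Dooren [2, Section 3] describes this point by matrix equations involving the Riccati operator. It also places the closed loop spectrum on the imaginary axis in continuous time, and inside the unit circle in discrete time. The result is developed there in running text, and we collect it in Theorem 3.1. The derivation follows Genin, Nesterov and Van Dooren [6], and its continuous-time part also appears in [3]. The algorithms and passivity radius bounds of [2] are separate results, which we do not treat.

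The only proof we know is the one presented in [2, 3]. It obtains boundedness of the solution set from Willems' theorem on extremal solutions [9] and its discrete-time counterpart. It refers to the theory of self-concordant barriers [7] for the center being well defined. It then differentiates $\ln\det$ over the complex matrices [2, Appendix A], and reduces the stationarity condition by a separate block computation in each time domain.

We replace these steps by two lemmas of a few lines each. The first says that the linear part of $W$ is never semidefinite at a nonzero matrix. The second says that, in coordinates where $W(X)=I$, the equations of the center just state that every increment of $W$ has trace zero. Compactness and the arithmetic–geometric mean inequality then finish the argument. No result from the references is used.

The individual devices have precedents. In continuous time, Lemma 3.1 is a known LMI test for controllability; see [1] for tests of this kind, and [5] for the link between controllability and boundedness. Writing a determinant along a line as a product over eigenvalues, and bounding it by a trace, are standard in determinant maximization [4, 8]. The scaling by $P^{1/2}$ and the splitting in (5) below occur in [2, Sections 4.2 and 5.2], where they serve to derive Newton steps and perturbation bounds. Our contribution is to combine these devices into one elementary proof of the whole theorem.

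Section 2 brings the two LMIs into a common form. Section 3 contains the theorem, its proof and two examples.

## 2 Preliminaries

We write $\mathbb H_n$ for the real vector space of Hermitian $n\times n$ matrices, $Z^{\mathsf H}$ for the conjugate transpose, and $Z\succ0$ ($Z\succeq0$) if $Z$ is positive definite (semidefinite). Recall that $Z\succeq0$ and $z^{\mathsf H}Zz=0$ imply $Zz=0$.

### 2.1 The LMIs and the Riccati operator

With $R:=D+D^{\mathsf H}$ and $X\in\mathbb H_n$, let

$$
W_c(X):=\begin{bmatrix}-A^{\mathsf H}X-XA&C^{\mathsf H}-XB\\ C-B^{\mathsf H}X&R\end{bmatrix},\qquad
W_d(X):=\begin{bmatrix}X-A^{\mathsf H}XA&C^{\mathsf H}-A^{\mathsf H}XB\\ C-B^{\mathsf H}XA&R-B^{\mathsf H}XB\end{bmatrix}.
$$

The subscripts indicate continuous and discrete time, and we omit them in statements that hold for both. The solution set of interest is the open set

$$
\mathbb X:=\{X\in\mathbb H_n\mid W(X)\succ0,\ X\succ0\}.
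$$

Let $W_{ij}$ be the blocks of $W(X)$ and put $S:=W_{22}$. If $S\succ0$, then the feedback, the Riccati operator and the closed loop matrix at $X$ are

$$
F:=S^{-1}W_{21},\qquad P=\mathsf{Ricc}(X):=W_{11}-F^{\mathsf H}SF,\qquad A_F:=A-BF. \tag{1}
$$

Completing the square gives

$$
\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf H}W(X)\begin{bmatrix}x\\u\end{bmatrix}
=x^{\mathsf H}Px+(u+Fx)^{\mathsf H}S(u+Fx). \tag{2}
$$

Hence $W(X)\succ0$ if and only if $S\succ0$ and $P\succ0$. In that case $\det W(X)=\det P\det S$.

### 2.2 A common form for continuous and discrete time

Put $E:=[\,I_n\ \ 0\,]$ and $G:=[\,A\ \ B\,]$. Then $W(X+Y)=W(X)+L(Y)$, where

$$
L_c(Y):=-E^{\mathsf H}YG-G^{\mathsf H}YE,\qquad L_d(Y):=E^{\mathsf H}YE-G^{\mathsf H}YG. \tag{3}
$$

Both maps have the form

$$
L(Y)=M^{\mathsf H}YN+N^{\mathsf H}YM, \tag{4}
$$

with

$$
(M_c,N_c):=(E,-G),\qquad (M_d,N_d):=\bigl(\tfrac12(E+G),\,E-G\bigr). \tag{5}
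$$

Controllability says that $\alpha E+\beta G$ has rank $n$ whenever $(\alpha,\beta)\ne(0,0)$. It therefore implies that $M$, and $N-\lambda M$ for every $\lambda\in\mathbb C$, have rank $n$.

## 3 The analytic center

The following theorem is the result of [2, Section 3]. The further assumptions made there, observability and $\operatorname{rank}B=\operatorname{rank}C=m$, are not needed.

**Theorem 3.1.** *Let $(A,B)$ be controllable and let $\mathbb X$ be non-empty. Then the barrier $-\ln\det W(X)$ has exactly one minimizer $X_a$ in $\mathbb X$.*

*(i) In continuous time, $X\in\mathbb H_n$ equals $X_a$ if and only if there are $F$ and $P\succ0$ such that, with $A_F=A-BF$,*

$$
\begin{aligned}
RF&=C-B^{\mathsf H}X,\\
P&=-A^{\mathsf H}X-XA-F^{\mathsf H}RF,\\
0&=PA_F+A_F^{\mathsf H}P.
\end{aligned} \tag{6}
$$

*Then $P^{1/2}A_FP^{-1/2}$ is skew-Hermitian, so the spectrum of $A_F$ is purely imaginary. Moreover, $X_a$ maximizes $\det\mathsf{Ricc}(X)$ on $\mathbb X$.*

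*(ii) In discrete time, $X\in\mathbb H_n$ equals $X_a$ if and only if $S=R-B^{\mathsf H}XB\succ0$ and there are $F$ and $P\succ0$ such that, with $A_F=A-BF$,*

$$
\begin{aligned}
SF&=C-B^{\mathsf H}XA,\\
P&=X-A^{\mathsf H}XA-F^{\mathsf H}SF,\\
0&=A_FP^{-1}A_F^{\mathsf H}-P^{-1}+BS^{-1}B^{\mathsf H}.
\end{aligned} \tag{7}
$$

*Then the spectrum of $A_F$ lies in the open unit disk.*

The first lemma will supply both existence and uniqueness.

**Lemma 3.1.** *If $(A,B)$ is controllable, $Y\in\mathbb H_n$ and $L(Y)\succeq0$, then $Y=0$.*

*Proof.* If $YMz=0$, then $z^{\mathsf H}L(Y)z=0$ by (4). Hence $0=L(Y)z=M^{\mathsf H}YNz$, and $YNz=0$ because $M^{\mathsf H}$ is injective. Thus $\ker YM\subseteq\ker YN$. Taking orthogonal complements gives $N^{\mathsf H}\mathcal V\subseteq M^{\mathsf H}\mathcal V$, where $\mathcal V$ is the range of $Y$.

So $N^{\mathsf H}v=M^{\mathsf H}Jv$ defines a linear map $J:\mathcal V\to\mathcal V$. If $Y\neq0$, then $J$ has an eigenvector, say $Jv=\bar\lambda v$. This gives $v^{\mathsf H}(N-\lambda M)=0$, although $N-\lambda M$ has rank $n$. ∎

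The second lemma will supply the equations. For $X$ with $W(X)\succ0$, use (1) to define the Hermitian matrices

$$
\Gamma_c(X):=-A_FP^{-1}-P^{-1}A_F^{\mathsf H},\qquad
\Gamma_d(X):=P^{-1}-A_FP^{-1}A_F^{\mathsf H}-BS^{-1}B^{\mathsf H}.
$$

**Lemma 3.2.** *If $W(X)\succ0$, then there is an invertible matrix $T$ such that*

$$
T^{\mathsf H}W(X)T=I\qquad\text{and}\qquad
\operatorname{tr}\bigl(T^{\mathsf H}L(Y)T\bigr)=\operatorname{tr}\bigl(\Gamma(X)Y\bigr)\quad\text{for all }Y\in\mathbb H_n.
$$

*Proof.* Take

$$
T:=\begin{bmatrix}P^{-1/2}&0\\-FP^{-1/2}&S^{-1/2}\end{bmatrix},
\qquad\text{so that}\qquad
ET=[\,P^{-1/2}\ \ 0\,],\quad GT=[\,A_FP^{-1/2}\ \ BS^{-1/2}\,].
$$

The first identity follows from (2). The second follows from (3) and the rule $\operatorname{tr}(U^{\mathsf H}YV)=\operatorname{tr}(VU^{\mathsf H}Y)$, applied with $U,V\in\{ET,GT\}$. ∎

### 3.1 The argument common to both cases

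We now prove Theorem 3.1. Let $W(X)\succ0$ and $Y\in\mathbb H_n$, and let $\mu_1,\dots,\mu_{n+m}$ be the eigenvalues of the Hermitian matrix $T^{\mathsf H}L(Y)T$. By Lemma 3.2, the eigenvalues of $T^{\mathsf H}W(X+tY)T$ for real $t$ are the numbers $1+t\mu_j$, and

$$
\frac{\det W(X+tY)}{\det W(X)}=\prod_j(1+t\mu_j),\qquad
\sum_j\mu_j=\operatorname{tr}\bigl(\Gamma(X)Y\bigr). \tag{8}
$$

*Step 1: a maximizer exists.* The closed set $\mathbb K:=\{X\succeq0\mid W(X)\succeq0\}$ is bounded. Indeed, if $X_k\in\mathbb K$ and $\|X_k\|\to\infty$, then a limit point $Y\ne0$ of $X_k/\|X_k\|$ satisfies $L(Y)\succeq0$, contrary to Lemma 3.1.

So $\det W$ attains its maximum over $\mathbb K$ at some $X_a$. Since $\emptyset\neq\mathbb X\subseteq\mathbb K$, the maximum is positive and $W(X_a)\succ0$. If $X_ax=0$, then $x^{\mathsf H}W_{11}x\le0$ in either time domain, which forces $x=0$. Hence $X_a\in\mathbb X$.

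*Step 2: the maximizer is a zero of $\Gamma$.* For $X=X_a$ and $Y=\Gamma(X_a)$, the product in (8) equals $1+t\operatorname{tr}(Y^2)+O(t^2)$. As $\mathbb X$ is open, it is at most $1$ for all small $t$. Thus $\operatorname{tr}(Y^2)=0$, that is, $\Gamma(X_a)=0$.

*Step 3: a zero of $\Gamma$ is a strict global maximizer.* Let $W(X)\succ0$ and $\Gamma(X)=0$, and let $Y\ne0$ satisfy $W(X+Y)\succ0$. The numbers $1+\mu_j$ are positive, and their mean is $1$ by (8). They are not all equal to $1$, because $L(Y)\ne0$ by Lemma 3.1. By the arithmetic–geometric mean inequality their product is less than $1$, so $\det W(X+Y)<\det W(X)$.

At most one point can have the property obtained in Step 3. Therefore $X_a$ is the only minimizer of the barrier, and for every $X\in\mathbb H_n$,

$$
X=X_a\quad\Longleftrightarrow\quad S\succ0,\quad P\succ0,\quad \Gamma(X)=0. \tag{9}
$$

### 3.2 The continuous-time case

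Here $S=R$, which is positive definite because $\mathbb X\ne\emptyset$. The first two equations of (6) are the definitions (1), and the third is $P\,\Gamma_c(X)P=0$. So (9) is the asserted equivalence.

The identity $P^{1/2}\Gamma_c(X_a)P^{1/2}=0$ says that $P^{1/2}A_FP^{-1/2}$ is skew-Hermitian. The last assertion of (i) follows from $\det W_c(X)=\det\mathsf{Ricc}(X)\det R$.

### 3.3 The discrete-time case

The equations (7) consist of (1) and $\Gamma_d(X)=0$, so (9) is again the asserted equivalence. If $v^{\mathsf H}A_F=\lambda v^{\mathsf H}$ with $v\ne0$, then $v^{\mathsf H}\Gamma_d(X_a)v=0$ reads

$$
(1-|\lambda|^2)\,v^{\mathsf H}P^{-1}v=v^{\mathsf H}BS^{-1}B^{\mathsf H}v .
$$

The right-hand side is positive, since $v^{\mathsf H}B=0$ would give $v^{\mathsf H}[\,\lambda I-A\ \ B\,]=0$. Hence $|\lambda|<1$. This completes the proof of Theorem 3.1. ∎

**Remark 3.1.** Without controllability there is no analytic center. Let $X\in\mathbb X$, and suppose that $v^{\mathsf H}G=\lambda v^{\mathsf H}E$ with $v\ne0$. By (3),

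$$
L(vv^{\mathsf H})=\kappa\,E^{\mathsf H}vv^{\mathsf H}E,\qquad
\kappa_c=-2\operatorname{Re}\lambda,\quad \kappa_d=1-|\lambda|^2 .
$$

A right eigenvector $x$ of $A$ for $\lambda$ gives $0<x^{\mathsf H}W_{11}x=\kappa\,x^{\mathsf H}Xx$, so $\kappa>0$. The ray $X+tvv^{\mathsf H}$, $t\ge0$, therefore lies in $\mathbb X$, and $\det W$ is unbounded along it.

**Remark 3.2.** We have corrected two misprints in the April 2019 version of [2]. Its Section 2.2 prints the last block of $W_d$ as $R+B^{\mathsf H}XB$, while its computations use $R-B^{\mathsf H}XB$. Also, the summary at the end of its Section 3.2 adds a term $C^{\mathsf H}R^{-1}C$ to $P$. That term is absent from the definition used in the derivation, and the second example below shows that it must be omitted.

### 3.4 Examples with analytic solution

Consider a real scalar system $\{a,b,c,d\}$ with $b\neq0$ and $\mathbb X\ne\emptyset$. In continuous time, (6) says that $A_F=a-b(c-bX)/(2d)$ vanishes. This gives $X_a=c/b-2ad/b^2$, the value found in [2, Section 5.3].

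In discrete time, take $a=0$, $b=c=1$ and $d=2$. Then $\det W_d(X)=X(4-X)-1$ is maximal at $X_a=2$, where $S=2$, $F=\tfrac12$, $P=\tfrac32$ and $A_F=-\tfrac12$. As the theorem predicts, $\Gamma_d=\tfrac23-\tfrac16-\tfrac12=0$. The extra term in Remark 3.2 would give $P=\tfrac74$ and the value $-\tfrac1{14}$ instead.

## 4 Concluding remarks

We have obtained the existence, uniqueness, defining equations and closed loop spectrum of the analytic center from Lemma 3.1 and the product formula (8).

The coordinates of Lemma 3.2 also explain why the two spectra differ, a question studied through bilinear transformations in [2, Appendix B]. In these coordinates the system matrices are $\hat A=P^{1/2}A_FP^{-1/2}$ and $\hat B=P^{1/2}BS^{-1/2}$, and the trace condition becomes

$$
\hat A+\hat A^{\mathsf H}=0\qquad\text{or}\qquad \hat A\hat A^{\mathsf H}+\hat B\hat B^{\mathsf H}=I .
$$

In continuous time, $B$ enters only the off-diagonal blocks of $W$ and contributes nothing to the trace. In discrete time it also enters a diagonal block, and the resulting term $\hat B\hat B^{\mathsf H}$ moves the spectrum inside the unit circle.
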